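# How Many Steps to Success? Optimal Bounds for Robust Step-Based Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

A single recommendation that varies continuously with the user cannot always provide recourse. We show that a short sequence of such recommendations can. We assume $m$ freely changeable real features, Euclidean cost, a closed accepted set, and users who are re-evaluated after each step.

For every classifier, $m+1$ steps, each Lipschitz in the user's starting point, get every user accepted within $1+\varepsilon$ times the least possible distance. If the targets are $n$ data points, $O(\varepsilon^{-2}\log n)$ steps suffice in any dimension. Among continuous plans, the count $m+1$ is optimal in the worst case, and the smaller of the two counts is optimal up to a constant factor when $n\ge\varepsilon^{-4}$.

We also determine what fewer steps achieve. Fix $\varepsilon$ and let $D=\min\{m,1+\ln n\}$. For $T\le D/9$ and $K\ge D$, the optimal worst-case failure rate of $T$ steps with Lipschitz constant $K$ is $(\Theta(D/K))^T$. The lower bound rests on a quantitative form of Lebesgue's covering theorem.

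Finally, a continuous rule that sees only the current position cannot serve everyone at a constant-factor distance unless the accepted set is contractible. For normalized Gaussian users and an accepted set meeting the unit ball, such a rule with a constant Lipschitz bound serves all but a $\delta$ fraction in $O(\log(m/\delta))$ steps.

## 1 Introduction

Two nearly identical applicants are refused a loan and ask what they should change. Can the lender give them nearly identical advice and still guarantee that it works? For one-time advice the answer is no: Fokkema et al. (2023) exhibit models for which every continuous recommendation fails some user.

Hamer et al. (2024) propose a different protocol. Their method, StEP, suggests directions, lets the user move, and repeats until the user is accepted. They ask for continuity, and they expect that a failed step can be repaired by later ones. They do not prove that the process ends, or bound its cost.

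We ask what this protocol can achieve with any choice of directions. Our answer is that **steps make robust, valid and nearly cheapest recourse possible for every user**. The outcome of recourse must sometimes jump between nearby users. In a stepwise protocol, the jump can come from the classifier's decision to accept one of them, while the advice itself stays continuous.

### 1.1 Our Contributions

All results concern unconstrained real features and Euclidean cost.

- **Serving everyone (Section 3).** An explicit $O(m^{3/2}/\varepsilon)$-Lipschitz plan serves every user in $m+1$ steps, and no continuous plan can guarantee fewer. For $n\ge\varepsilon^{-4}$ target points, the worst-case number of steps is $\Theta(\min\{m,\varepsilon^{-2}\log n\})$. The best worst-case ratio of total path length to optimal cost lies between $m+1$ and $2m+1$.
- **Trading steps for robustness (Section 4).** For fixed $\varepsilon$, and in the range stated in the abstract, the optimal failure rate is $(\Theta(D/K))^T$. The main new tool is a lower bound on the Gaussian measure that $T$ families of small separated sets leave uncovered.
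- **The role of memory (Section 5).** The plans above remember the starting point. Continuous rules that forget it, as StEP does, cannot in general serve everyone at a constant-factor distance. They can serve almost everyone with a dimension-free Lipschitz constant per step. For normalized Gaussian users we determine how many steps this takes.

### 1.2 Related Work

Slack et al. (2021) show that unstable counterfactuals can be manipulated. Fokkema et al. (2023) prove the impossibility above and discuss set-valued explanations as a remedy. Leofante and Potyka (2024) obtain a weak robustness guarantee by reporting all approximately nearest counterfactuals, of which there may be infinitely many. Zhou (2023) shows that repeated partial compliance can make some methods cycle. Yueksel (2026) studies when a single gradient-based step is valid. We know of no earlier bound on the number of robust steps needed for an arbitrary classifier.

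The number $m+1$ comes from classical dimension theory (Hurewicz and Wallman, 1941), and counting continuous local rules recalls the topological complexity of Farber (2003). For rounding schemes, Vander Woude et al. (2023) use the Brunn–Minkowski inequality to bound the number of cells that meet some small ball. Our covering inequality instead bounds the measure on which $T$ attempts all fail.

Our plans adapt shifted quadtrees (Chan, 1998) and random partitions (Charikar et al., 1998; Calinescu et al., 2005). As in Lee and Naor (2005), cell sizes follow the distance to the target set. We also use the terminal embeddings of Narayanan and Nelson (2019), whose regularity is studied by Brugiapaglia et al. (2024).

## 2 Preliminaries

Let $P\subseteq\mathbb R^m$ be a nonempty closed set of accepted points. The optimal cost for a user $x$ is $r(x)=\operatorname{dist}(x,P)$, a 1-Lipschitz function. We write $B(x,s)$ for a closed ball, and we always take $0<\varepsilon\le1$.

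A *plan* is a sequence of maps $G_1,G_2,\dots$, where $G_t(x)$ is the position recommended at step $t$ to the user who started at $x$. Users stop on reaching $P$. Set $G_0(x)=x$ and $W_0=\mathbb R^m$. The users who receive step $t\ge1$ form the set
$$W_t=\{x\in W_{t-1}:G_{t-1}(x)\notin P\}.$$
The plan is *continuous* if each $G_t$ is continuous on $W_t$; each $W_t$ is then open. It is *$K$-robust* if each $G_t$ is $K$-Lipschitz on $W_t$. Our lower bounds assume only this much, while our constructions are Lipschitz on all of $\mathbb R^m$.

A user is *served within $T$ steps with stretch $C$* if, for some $t\le T$,
$$x\in W_t,\qquad G_t(x)\in P,\qquad \|G_t(x)-x\|\le C\,r(x).$$
The *path length* after $t$ steps is $\ell_t(x)=\sum_{i=1}^t\|G_i(x)-G_{i-1}(x)\|$.

**Example 2.1.** Let $P=(-\infty,-1]\cup[1,\infty)$. Bounded stretch forces users near $-1$ to go left and users near $1$ to go right, so one continuous step fails someone in between. Now let $G_1(x)$ be $10x$ clipped to $[-1,1]$, and let $G_2(x)=1$. Only users with $|x|<0.1$ receive the second step. This 10-robust plan serves everyone with stretch $11/9$.

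### 2.1 Data-driven Recourse and Hard Instances

The set $P$ may be the whole positive region of a model. It may also be the set of positively classified training points, as in Hamer et al. (2024), in which case cost is compared with the nearest such point. The model may then accept a user before $P$ is reached. This only helps the plans of Sections 3 and 4, whose recommendations all lie within $(1+\varepsilon)r(x)$ of $x$.

Our lower bounds use the following *net instance* $N(k,C)$, for $1\le k\le m$ and $C\ge1$. Put $s=1/(100C)$. Let $Z$ be a maximal $s$-separated subset of the ball $B_3$ of radius 3 about the origin in $\mathbb R^k\subseteq\mathbb R^m$. Comparing volumes gives $|Z|\le(601C)^k$. Fix any $0\le\rho\le s/4$, and set
$$P_z=B(z,\rho),\qquad P=\bigcup_{z\in Z}P_z.$$
Then $r\le s$ on $B_3$, and distinct sets $P_z$ are at least $s/2$ apart. Taking $\rho=0$ gives a finite dataset, and taking $\rho>0$ gives a classifier whose positive region has interior.

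## 3 Robust Plans for Every User

**Theorem 3.1.**

(a) For every $P$, some $(3+48m^{3/2}/\varepsilon)$-robust plan serves every user within $m+1$ steps, with stretch $1+\varepsilon$ and path length at most $(1+\varepsilon)(2m+1)r(x)$. Each step can be computed with three nearest-point queries to $P$.

(b) If $|P|=n\ge2$, some $\operatorname{poly}(\varepsilon^{-1}\log n)$-robust plan serves every user within $O(\varepsilon^{-2}\log n)$ steps with stretch $1+\varepsilon$.

We begin by turning partitions into steps. A *cell system* is a family of disjoint open sets $U\subseteq\mathbb R^m\setminus P$. Each cell has a target $p_U\in P$ such that $\|x-p_U\|\le(1+\varepsilon)r(x)$ for all $x\in U$. A user $x\notin P$ is *$\gamma$-deep* if the open ball of radius $\gamma r(x)$ about $x$ lies in one cell.

**Lemma 3.2.** For every cell system and $\gamma>0$, there is a $(3+2/\gamma)$-Lipschitz map $G$ that sends all $\gamma$-deep users into $P$ and satisfies $\|G(x)-x\|\le(1+\varepsilon)r(x)$ everywhere.

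*Proof.* Outside the cells, let $G(x)=x$ and $h(x)=0$. For $x\in U$, put
$$h(x)=\operatorname{dist}(x,\mathbb R^m\setminus U),\qquad \lambda(x)=\min\Big\{1,\frac{h(x)}{\gamma r(x)}\Big\},\qquad G(x)=x+\lambda(x)(p_U-x).$$
Only the Lipschitz bound needs proof. Along a segment inside one cell, $\lambda$ has slope at most $(1+1/\gamma)/r$, and $\|p_U-x\|\le2r$. So $G$ has slope at most $3+2/\gamma$ there.

Any other segment $[x,y]$ contains a point outside all cells, so $h(x)+h(y)\le\|x-y\|$. Since $\|G(x)-x\|\le2h(x)/\gamma$, we get $\|G(x)-G(y)\|\le(1+2/\gamma)\|x-y\|$. ∎

Put $a=\varepsilon/3$. If a cell lies in $B(z,a\,r(z))$ for some $z\notin P$, then any point $p\in P$ nearest to $z$ is a valid target. Indeed, for $x$ in that ball,
$$\|x-p\|\le(1+a)r(z)\le\frac{1+a}{1-a}\,r(x)\le(1+\varepsilon)r(x).\tag{1}$$

### 3.1 Shifted Grids

*Proof of Theorem 3.1(a).* Let $q$ be the least odd integer with $q\ge m+1$, so $q\le3m$. For $j\in\{0,\dots,m\}$ and $l\in\mathbb Z$, let $c_{j,l}$ be the residue of $2^{-l}j$ modulo $q$. The level-$l$ cubes of system $j$ are the open cubes cut out by the hyperplanes
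$$x_i\in2^l(\mathbb Z+c_{j,l}/q),\qquad i=1,\dots,m.$$
Since $c_{j,l}\equiv2c_{j,l+1}\pmod q$, any two cubes of one system are nested or disjoint.

Call a level-$l$ cube with center $z$ *admissible* if $\sqrt m\,2^{l-1}\le a\,r(z)$. For $x\notin P$, let $l(x)$ be the largest $l$ with $\sqrt m\,2^{l-1}\le a\,r(x)/(1+a)$. A level-$l(x)$ cube containing $x$ has $r(z)\ge r(x)/(1+a)$, so it is admissible. Conversely, an admissible cube containing $x$ has $r(z)\le r(x)/(1-a)\le2r(x)/(1+a)$, so its level is at most $l(x)+1$.

By (1), the maximal admissible cubes of system $j$ form a cell system. To find the cell of $x$ and its target, it suffices to query $x$ and the centers of its cubes at these two levels.

Fix $x\notin P$ and $l=l(x)$. The residues $c_{0,l},\dots,c_{m,l}$ are distinct. Hence each coordinate of $x$ is at distance less than $2^l/(2q)$ from the level-$l$ grid of at most one system. There are $m$ coordinates and $m+1$ systems, so in some system every coordinate is at least that far from the grid. Since $2^l>\varepsilon r(x)/(4\sqrt m)$, the user is $\gamma$-deep in that system, with
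$$\gamma=\frac{\varepsilon}{24m^{3/2}}.\tag{2}$$

Let $G_{j+1}$ be the map that Lemma 3.2 assigns to system $j$. One of these $m+1$ steps lands in $P$. The first move has length at most $(1+\varepsilon)r(x)$, and each later move has at most twice that length. ∎

### 3.2 Removing the Dimension

*Proof of Theorem 3.1(b).* Let $\eta=\varepsilon/15$. Narayanan and Nelson (2019, Theorem 1.1) give $k=O(\eta^{-2}\log n)$ and a map $\psi:\mathbb R^m\to\mathbb R^k$ with
$$\|x-p\|\le\|\psi(x)-\psi(p)\|\le(1+\eta)\|x-p\|\qquad(x\in\mathbb R^m,\ p\in P).$$
We may assume $k\ge2$. This map need not be continuous, so we average over the points that could stand in for $\psi(x)$. For $x\notin P$ and $y\in\mathbb R^k$, put
$$\Delta(x,y)=\max_{p\in P}\Big|\ln\frac{\|y-\psi(p)\|}{\|x-p\|}\Big|,\qquad \omega(x,y)=\max\{0,\,3\eta-\Delta(x,y)\}^k.$$

Write $r=r(x)$. The function $\omega(x,\cdot)$ is supported in a ball of radius $2r$, whose volume we call $V$. It is at least $\eta^k$ on $B(\psi(x),\eta r/2)$. Thus $M=\int\omega\,dy\ge(\eta^2/4)^kV$. The function $\omega$ is locally Lipschitz in $x$, and $\|\nabla_x\Delta\|\le1/r$. By Hölder's inequality,
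$$\int\|\nabla_x\omega\|\,dy\le\frac kr\int\omega^{1-1/k}\,dy\le\frac kr\,M^{1-1/k}V^{1/k}\le\frac{4k}{\eta^2r}\,M.$$
So the $x$-gradient of the probability density $\omega/M$ has $L^1$ norm at most $8k/(\eta^2r)$.

Let $\bar y(x)$ be the mean of this density, and let $v(x)=\mathbb E\|y-\bar y(x)\|^2$. Their derivatives are bounded by $16k/\eta^2$ and $128kr/\eta^2$ respectively. Define
$$\Psi(x)=\Big(\bar y(x),\sqrt{v(x)+\eta\, r(x)^2}\Big)\quad(x\notin P),\qquad\Psi(p)=(\psi(p),0)\quad(p\in P).$$
Then $\|\Psi(x)-\Psi(p)\|^2=\mathbb E\|y-\psi(p)\|^2+\eta r^2$, which gives
$$e^{-4\eta}\|x-p\|\le\|\Psi(x)-\Psi(p)\|\le e^{4\eta}\|x-p\|.\tag{3}$$
In particular $\Psi$ is continuous at the points of $P$. The derivative bounds now make it $\Lambda$-Lipschitz, with $\Lambda=O(k/\eta^{5/2})$.

Take the $k+2$ cell systems of Section 3.1 for $\Psi(P)\subseteq\mathbb R^{k+1}$, with $\eta$ in place of $\varepsilon$. Let $\gamma'$ be the depth that (2) guarantees. Pull the cells and their targets back through $\Psi$. By (3), the targets have stretch at most $e^{8\eta}(1+\eta)\le1+\varepsilon$, and each $x\notin P$ is $\gamma'/(2\Lambda)$-deep in some system. Lemma 3.2 completes the proof. ∎

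### 3.3 Matching Lower Bounds

**Theorem 3.3.**

(a) On $N(k,C)$, every continuous plan that serves all users with stretch $C$ takes at least $k+1$ steps for some user. In particular, $m+1$ steps can be necessary.

(b) On $N(m,m+1)$ with $\rho=0$, no continuous plan leads every user to $P$ with path length at most $C\,r(x)$ for a constant $1\le C<m+1$.

(c) There is an absolute $c>0$ with the following property. For $n\ge\varepsilon^{-4}$, some $P\subseteq\mathbb R^m$ with at most $n$ points forces every continuous plan that serves all users with stretch $1+\varepsilon$ to take at least $c\min\{m,\varepsilon^{-2}\ln n\}$ steps.

We use a standard form of Lebesgue's covering theorem.

**Lemma 3.4.** Let $Z\subseteq\mathbb R^k$ be finite, and let $B\subseteq\mathbb R^k$ be a ball about the origin. Suppose that open sets $U_z$, $z\in Z$, cover $B$, and that $\langle x,z\rangle>0$ for $x\in U_z\cap\partial B$. Then some point of $B$ lies in $k+1$ of the sets.

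*Proof.* Take a subordinate partition of unity $(\lambda_z)$ and set $g(x)=\sum_z\lambda_z(x)z$. For all small $y$, we have $\langle g(x)-y,x\rangle>0$ on $\partial B$, so $g-y$ has a zero by Brouwer's theorem. Thus $g(B)$ has interior. If each point lay in at most $k$ sets, then $g(B)$ would lie in finitely many simplices of dimension less than $k$. ∎

*Proof of Theorem 3.3.* (a) Fix a small $\eta>0$. Let $U_z$ consist of the users $x$ having a *witness* $t\ge0$, meaning that
$$x\in W_t,\qquad\operatorname{dist}(G_t(x),P_z)<\eta,\qquad\|G_t(x)-x\|<C\,r(x)+\eta.$$
These sets are open and cover all users. For $x\in U_z$,
$$\|x-z\|<C\,r(x)+\rho+2\eta.\tag{4}$$
On $\partial B_3$ the right side is less than 3, so $\langle x,z\rangle>0$. Lemma 3.4 gives a user $x\in B_3$ in $k+1$ sets.

For small $\eta$, the witnesses for different $z$ are distinct. None of them is 0. Indeed, a witness 0 for $z$ gives $r(x)<\eta$, which puts every other witnessing position within $(C+2)\eta$ of $P_z$. Hence $x\in W_t$ for some $t\ge k+1$.

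(b) Repeat the argument with $\ell_t(x)$ in place of $\|G_t(x)-x\|$. By its last witness $t$, the path of $x$ has passed within $\eta$ of $m+1$ points of $Z$. Therefore
$$C\,r(x)+\eta>\ell_t(x)\ge r(x)-\eta+m(s-2\eta).$$
Since $r(x)\le s$, letting $\eta\to0$ gives $C\ge m+1$.

(c) For $\varepsilon\ge1/4$, apply (a) with $C=2$, $\rho=0$ and $k=\min\{m,\lfloor\ln n/\ln1202\rfloor\}$. If this $k$ is 0, the trivial bound of one step suffices.

For $\varepsilon<1/4$, we use a standard way of fitting a ball inside a polytope with few vertices (cf. Bárány and Füredi, 1988). Put
$$J=\lfloor1/(12\varepsilon^2)\rfloor\ge1,\qquad b=\lfloor\log_5\sqrt n\rfloor\ge1,\qquad k=\min\{m,Jb\}.$$
Split $k$ coordinates into at most $J$ blocks of size at most $b$. In the unit sphere of each block, take a $\frac12$-net with at most $5^b$ points. Let $P=Z$ be the union of these nets, so $|Z|\le J5^b\le n$.

Every unit vector $x\in\mathbb R^k$ has a block of norm at least $J^{-1/2}$. Hence some $z\in Z$ has $\langle x,z\rangle\ge7/(8\sqrt J)\ge3\varepsilon$, and
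$$(1+\varepsilon)^2r(x)^2\le(1+\varepsilon)^2(2-6\varepsilon)<2.$$
Define $U_z$ as in (a), with $C=1+\varepsilon$ and $\rho=0$. For small $\eta$, (4) gives $\|x-z\|<\sqrt2$, and so $\langle x,z\rangle>0$, for all unit vectors $x\in U_z\cap\mathbb R^k$. The argument of (a), applied to the unit ball, forces $k+1$ steps. ∎

## 4 Trading Steps for Robustness

A lender may be able to offer only a few steps. We now determine how many users are then left without recourse. Let $D=\min\{m,1+\ln n\}$ if $|P|\le n$, and let $D=m$ for a general closed set. Let $\mu_k$ be the Gaussian measure on $\mathbb R^k$ with mean zero and covariance $I/k$.

**Theorem 4.1.**

(a) For every $P$ and $K\ge1$, there is a random $K$-robust plan such that, for every user $x$ and every $T\ge1$,
$$\Pr[x\text{ is not served within }T\text{ steps with stretch }1+\varepsilon]\le\Big(\frac{96D}{\varepsilon K}\Big)^T.$$

(b) Let $1\le T\le k\le m$ and $K\ge C+1$. For every $K$-robust plan on $N(k,C)$, the users not served within $T$ steps with stretch $C$ have $\mu_k$-measure at least
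$$\Big(\frac{k}{42(k+400CK)}\Big)^T.$$

**Corollary 4.2.** Consider the least fraction of a population that a $K$-robust plan fails to serve within $T$ steps with stretch $1+\varepsilon$. Let $\delta^*$ be its worst case over all populations and all $P\subseteq\mathbb R^m$ with $|P|\le n$. If $1\le T\le D/9$ and $K\ge D$, then, for an absolute $c>0$,
$$\Big(\frac{cD}{K}\Big)^T\le\delta^*\le\Big(\frac{96D}{\varepsilon K}\Big)^T.$$
Over all closed sets, the same bounds hold with $D=m$ for every $1\le T\le m$ and $K\ge m$.

*Proof.* For the upper bound, average (a) over the population. For the lower bound, apply (b) with $C=2$, $\rho=0$, and $3K$ in place of $K$. For closed sets take $k=m$. For $n$ points take $k=\min\{m,\lfloor\ln n/\ln1202\rfloor\}$, which satisfies $T\le k$ and $D/16\le k\le D$. ∎

### 4.1 Random Cells

*Proof of Theorem 4.1(a).* We may assume $K>96D/\varepsilon$. Put $\gamma=4/K$, so that $3+2/\gamma\le K$ and $\gamma\le a/2$. We construct a random cell system in which each $x\notin P$ fails to be $\gamma$-deep with probability at most $24D\gamma/\varepsilon$. Applying Lemma 3.2 to independent copies then gives the plan. Fix $x\notin P$ and write $r=r(x)$.

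*The bound in terms of $m$.* Take a unit-rate Poisson process of centers and arrival times in $(\mathbb R^m\setminus P)\times(0,\infty)$. Give each center $z$ the ball $B(z,a\,r(z))$. Its cell is the interior of the part of this ball that no earlier ball covers. Targets come from (1).

Put $\theta(z)=\|z-x\|-a\,r(z)$. The ball of $z$ contains $B(x,\gamma r)$ if $z$ lies in $I=\{\theta\le-\gamma r\}$. It misses $B(x,\gamma r)$ unless $z$ lies in $O=\{\theta\le\gamma r\}$. So $x$ is deep if the first center to arrive in $O$ lies in $I$.

Along each ray from $x$, the function $\theta$ starts at $-ar$ and increases at a rate between $2/3$ and $4/3$. Thus $I$ extends at least $3ar/8$ along the ray, and $O$ extends at most $3\gamma r$ further. It follows that
$$\frac{\operatorname{vol}I}{\operatorname{vol}O}\ge(1+8\gamma/a)^{-m}\ge1-\frac{24m\gamma}{\varepsilon}.$$

*The bound in terms of $n$.* This is the scheme of Calinescu et al. (2005). Order $P$ uniformly at random, and independently draw $\sigma$ uniformly from $(1,1+\varepsilon)$. Assign each $y\notin P$ to the first $p$ with $\|y-p\|\le\sigma r(y)$. The cells are the interiors of the resulting classes.

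On $B(x,\gamma r)$, each function $y\mapsto\|y-p\|-\sigma r(y)$ stays within $3\gamma r$ of its value at $x$. Let $p$ be the first point with $\|x-p\|\le(\sigma+3\gamma)r$. If $\|x-p\|\le(\sigma-3\gamma)r$, then $x$ is deep. Otherwise $\sigma$ is within $3\gamma$ of $\|x-p\|/r$, and $p$ precedes all other points that are at least as close to $x$. For the $i$-th nearest point this has probability at most $6\gamma/(\varepsilon i)$. The sum over $i$ is at most $6\gamma(1+\ln n)/\varepsilon$. ∎

### 4.2 A Quantitative Covering Theorem

Lebesgue's theorem says that $T\le k$ families of small separated sets cannot cover a ball in $\mathbb R^k$. The next lemma bounds how much they miss, however well the families are coordinated.

**Lemma 4.3.** Let $1\le T\le k$, let $Z\subseteq\mathbb R^k$ be finite, and let $R,\tau>0$ satisfy $R+\tau\le1/24$. For $1\le t\le T$ and $z\in Z$, let $A_{t,z}\subseteq B(z,R)$ be closed. Assume that $\operatorname{dist}(A_{t,z},A_{t,z'})\ge2\tau$ whenever $z\ne z'$. Then the complement $\Omega$ of $\bigcup_{t,z}A_{t,z}$ satisfies
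$$\mu_k(\Omega\cap B_3)\ge\Big(\frac{k\tau}{42(1+k\tau)}\Big)^T.$$

*Proof.* We build a surjection that collapses the covered set to a null set, and then bound how much it expands $\Omega$.

*Collapsing the covered set.* Put
$$u_t(x)=\min\Big\{1,\ \tau^{-1}\operatorname{dist}\Big(x,\bigcup_zA_{t,z}\Big)\Big\},\qquad j_t=T-t+1,\qquad\chi_t=u_t^{1/j_t}.$$
Where $u_t(x)<1$, exactly one $z$ has $\operatorname{dist}(x,A_{t,z})<\tau$. Call it $z_t(x)$. It is locally constant and lies within $1/24$ of $x$. Define
$$g_{T+1}(x)=x,\qquad g_t=\chi_t\,g_{t+1}+(1-\chi_t)z_t,\qquad g=g_1,$$
where $g_t=g_{t+1}$ if $u_t=1$. Each $g_t$ is continuous, is locally Lipschitz on $\Omega$, and moves points by at most $1/24$.

If $x\notin\Omega$, some $\chi_t(x)$ vanishes, so $g(x)$ is a convex combination of at most $T$ points of $Z$. Thus $g$ maps the covered set into a finite union $\Sigma$ of simplices of dimension less than $T$.

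Let $\pi$ be the orthogonal projection onto a $T$-dimensional subspace $E$, and put
$$\Phi(x)=x+\pi(g(x)-x).$$
This map is continuous and moves points by at most $1/24$. By Brouwer's theorem, $\Phi(B_3)\supseteq B(0,2)$. Since $\pi\Phi=\pi g$, it sends the covered set into the null set $\pi^{-1}(\pi\Sigma)$. Let $\phi$ be the density of $\mu_k$. Markov's inequality and the area formula give
$$\frac34\le\mu_k(B(0,2))\le\int_{\Omega\cap B_3}\phi(\Phi(x))\,|\det D\Phi(x)|\,dx.\tag{5}$$

*Bounding the Jacobian.* Almost everywhere on $\Omega$,
$$Dg=\lambda I+\sum_{t=1}^Tc_t\,v_tb_t^{\top},\qquad\lambda=\chi_1\cdots\chi_T,\qquad c_t=\frac{\chi_1\cdots\chi_t}{j_tu_t}.$$
Here $b_t=\nabla u_t$ and $v_t=g_{t+1}-z_t$, with $v_t=0$ where $u_t=1$. We have $\|v_t\|\le1$ and $\|b_t\|\le1/\tau$.

The matrix $D\Phi$ is block triangular, so its determinant is that of $\pi Dg$ restricted to $E$. Expanding in principal minors,
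$$\det D\Phi=\sum_{S\subseteq\{1,\dots,T\}}\lambda^{T-|S|}\Big(\prod_{t\in S}c_t\Big)\det\big(\langle\pi b_t,\pi v_{t'}\rangle\big)_{t,t'\in S}.$$
By the Cauchy–Binet formula and Hadamard's inequality, the last determinant has absolute value at most $\prod_{t\in S}\|\pi b_t\|\|\pi v_t\|$.

In the product $\lambda^{T-|S|}\prod_{t\in S}(\chi_1\cdots\chi_t)$, the exponent of $\chi_i$ is $T-|\{t\in S:t<i\}|\ge j_i$. This product is therefore at most $\prod_iu_i$, which cancels the factors $1/u_t$. Hence
$$|\det D\Phi|\le\prod_{t=1}^T\Big(1+\frac{\|\pi b_t\|\|\pi v_t\|}{j_t}\Big).\tag{6}$$

*Averaging over $E$.* Choose $E$ uniformly at random, and fix a point $x\in\Omega\cap B_3$ at which the formula for $Dg$ holds. Write $\xi(y)=\|\pi y\|/\|y\|$, replacing $y=0$ by a fixed unit vector. Put $\beta_t=k\,\xi(b_t)\xi(v_t)/T$. The $t$-th factor in (6) is at most
$$1+\frac{T\beta_t}{k\tau j_t}\le\frac T{j_t}\Big(1+\frac1{k\tau}\Big)(1+\beta_t)\le\frac{8T}{j_t}\Big(1+\frac1{k\tau}\Big)e^{\beta_t/8}.$$
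With $v_0=g(x)-x$, we also have
$$\phi(\Phi(x))/\phi(x)\le e^{k\|\pi x\|\|\pi v_0\|}\le e^{k\,\xi(x)\xi(v_0)/8}.$$
Since $\prod_t(T/j_t)=T^T/T!\le e^T$, the integrand in (5) is at most
$$\phi(x)\Big(8e\Big(1+\frac1{k\tau}\Big)\Big)^Te^{Y},\qquad Y=\frac k8\,\xi(x)\xi(v_0)+\frac k{8T}\sum_{t=1}^T\xi(b_t)\xi(v_t).$$

Using $\xi\xi'\le(\xi^2+\xi'^2)/2$, we bound $Y$ by a convex combination of variables $k\xi(y)^2/4$. None of the vectors $y$ involved depends on $E$. The moments of a random projection are
$$\mathbb E\big(k\xi(y)^2\big)^l=\prod_{i=0}^{l-1}\frac{k(T+2i)}{k+2i}\le\prod_{i=0}^{l-1}(T+2i).$$
The right side is the $l$-th moment of a chi-squared variable with $T$ degrees of freedom. So $\mathbb Ee^{k\xi(y)^2/4}\le2^{T/2}$, and convexity gives $\mathbb Ee^Y\le2^{T/2}$. Averaging (5) yields
$$\frac34\le\mu_k(\Omega\cap B_3)\Big(8\sqrt2\,e\Big(1+\frac1{k\tau}\Big)\Big)^T.$$
The lemma follows because $\frac43\cdot8\sqrt2\,e<42$. ∎

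*Proof of Theorem 4.1(b).* For $1\le t\le T$, let $A_{t,z}$ be the closure of the set of users in $B_3$ who stop in $P_z$ at step $t$ with stretch $C$. Add $P_z\cap\mathbb R^k$ to $A_{1,z}$. Each $A_{t,z}$ lies within $Cs+s/4\le1/80$ of $z$.

By robustness, two users who stop at the same step $t\ge1$ in different balls are at least $s/(2K)$ apart. If $x$ stops in $P_z$ at step 1 and $y\in P_{z'}$ with $z'\ne z$, then
$$s/2\le\|G_1(x)-y\|\le C\,r(x)+\|x-y\|\le K\|x-y\|.$$
So Lemma 4.3 applies with $R=1/80$ and $\tau=s/(4K)=1/(400CK)$. No user in $\Omega\cap B_3$ is served. ∎

## 5 Memoryless Recourse

StEP computes its directions from the current position alone. Call a plan *memoryless* if $G_t=F^t$ for a single map $F$. Following one cluster's StEP direction exactly, with a continuous weight function, gives such a plan with $F$ continuous.

**Proposition 5.1.** Suppose that $F$ is continuous on $\mathbb R^m\setminus P$ and that its plan eventually serves every user with stretch $C$. Then $P$ is a retract of $\mathbb R^m$. In particular, $P$ is contractible.

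*Proof.* Let $e(x)$ be the point where $x$ stops, and suppose that it stops at step $t$. Let $x_i\to x$. For large $i$ we have $x_i\in W_t$, and $y_i=F^t(x_i)\to e(x)$. Since the plan is memoryless, $e(x_i)=e(y_i)$. Also $\|e(y_i)-y_i\|\le C\,r(y_i)\to0$. So $e$ is continuous, and it fixes $P$. ∎

Memory is thus needed already in Example 2.1. Nevertheless, a memoryless rule can serve almost everyone quickly. In the next theorem, the Lipschitz constant refers to one step as a function of the current position.

**Theorem 5.2.**

(a) For every $P$, there is a 640-Lipschitz map $F:\mathbb R^m\to\mathbb R^m$ that fixes $P$ pointwise and has the following property. For every $T\ge1$ and every population with a $C^1$ density $\phi$, the fraction of users not served within $T$ steps with stretch 9 is at most
$$4\Big(m+\int r\,\|\nabla\phi\|\Big)(3/4)^T.$$
If the population is $\mu_m$ and $P$ meets the unit ball, this is at most $12m(3/4)^T$.

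(b) Let $L\ge10$ and $T\ge1$. On $N(m,9)$ with population $\mu_m$, every $L$-Lipschitz map that fixes $P$ pointwise leaves a fraction at least $m/(42(m+3600L^T))$ unserved in this sense.

Within this class of rules and Gaussian instances, and for constant $L\ge640$, the worst-case number of steps needed for a small failure rate $\delta$ is therefore $\Theta(\log(m/\delta))$. A single step would need Lipschitz constant $\Omega(m/\delta)$.

*Proof.* For (b), view $F^T$ as a one-step $L^T$-robust plan and apply Theorem 4.1(b).

For (a), we reduce the dynamics to an expanding interval map with a hole, a type of system studied by Pianigiani and Yorke (1979).

*Cells.* Choose a maximal $Z\subseteq\mathbb R^m\setminus P$ whose distinct points satisfy $\|z-z'\|\ge\max\{r(z),r(z')\}/10$. It is locally finite outside $P$. By maximality, each $x\notin P$ has a nearest point $z\in Z$, and $\|x-z\|\le r(x)/9$. This also gives $\|x-z\|\le r(z)/8$.

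The Voronoi cell $V_z$ of $z$ is convex. It has no point whose distance from $z$ lies strictly between $r(z)/8$ and $r(z)$, since such a point would be outside $P$. Hence
$$B(z,r(z)/20)\subseteq V_z\subseteq B(z,r(z)/8).$$
For $x\in V_z$, define the gauge $g(x)=\min\{\lambda\ge0:x\in z+\lambda(V_z-z)\}$. It is $(20/r(z))$-Lipschitz on $V_z$ and equals 1 on the boundary.

*Routes.* Fix $z$, write $r=r(z)$, and let $p\in P$ be nearest to $z$. The ray from $z$ toward $p$ leaves $V_z$ at a point $w$ with $d=\|w-z\|\le r/8$. This point lies on the boundary of another cell $V_{z'}$. Fix one such $z'$ and call it the successor of $z$. From $\|w-z'\|=d$ we obtain
$$\|z'-p\|^2=r^2-\|z'-z\|^2\,(r/d-1)\le0.93\,r^2,$$
so $r(z')\le0.965\,r(z)$.

The *route* of $z$ is the polygonal path $z,w,z',w',z'',\dots$ through its successors. The portion from $z$ to $z'$ has length at most $r(z)/4$. Summing a geometric series, the route has length at most $8r(z)$, and it converges to a point $e_z\in P$. Successors share this endpoint.

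*The rule.* Let $F$ fix $P$. For $x\in V_z$ with gauge $g$, set
$$F(x)=\begin{cases}z+(2-1/g)(x-z)&\text{if }\frac12\le g\le1,\\ \text{the point at fraction }2-4g\text{ of the length of the route of }z&\text{if }\frac14\le g\le\frac12,\\ e_z&\text{if }g\le\frac14.\end{cases}$$
The formulas agree where they overlap. Their slopes are at most 11, 640 and 0 respectively, so $F$ is 640-Lipschitz on each cell. It is the identity on all cell boundaries and on $P$. Splitting a segment where it leaves the cell of one endpoint and enters the cell of the other shows that $F$ is globally 640-Lipschitz.

A user starting in $V_z$ stays in the cells along the route of $z$ until accepted, and can be accepted only at $e_z$. Since $r(z)\le10r(x)/9$,
$$\|e_z-x\|\le8r(z)+r(x)/9\le9r(x).$$

*Escape rate.* By induction on $T$, whether a point of $V_z$ is still rejected after $T$ steps depends only on $z$ and its gauge. Let $S_T(z)\subseteq[0,1]$ be the set of such gauges. Let $\sigma_T$ be the supremum over $z$ of its Lebesgue measure. We consider three ranges.

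- On $[\frac12,1]$, the rule replaces $g$ by $2g-1$ in the same cell. This range contributes at most $\sigma_{T-1}/2$.
- The range $(\frac14,\frac12]$ splits into countably many intervals. Each is mapped affinely onto a segment joining a center to the boundary of its cell, along which the new gauge runs affinely over $[0,1]$. This range contributes at most $\sigma_{T-1}/4$.
- The range $[0,\frac14]$ is accepted at once.

Since $\sigma_0=1$, we get $\sigma_T\le(3/4)^T$.

*From gauges to users.* The mass of the points of $V_z$ with gauge at most $\lambda$ is $M_z(\lambda)=\lambda^m\int_{V_z-z}\phi(z+\lambda y)\,dy$. For $\frac14\le\lambda\le1$,
$$M_z'(\lambda)=\frac1\lambda\int_{\{x\in V_z:\,g(x)\le\lambda\}}\big(m\phi+\langle\nabla\phi,x-z\rangle\big)\,dx\le4\int_{V_z}\big(m\phi+r\|\nabla\phi\|\big)\,dx.$$
Integrating over $S_T(z)$ and summing over $z$ proves the general bound. For $\mu_m$ we have $\|\nabla\phi(x)\|=m\|x\|\phi(x)$. If $P$ meets the unit ball, then $r(x)\le\|x\|+1$, so $\int r\|\nabla\phi\|\le2m$. ∎

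## 6 Discussion and Conclusion

Stepwise recourse achieves what one-time advice cannot: Lipschitz recommendations that get every user accepted at nearly optimal distance. It needs a number of steps governed by the smaller of the dimension and the logarithm of the dataset size.

The plans of Section 3 also tolerate the imperfect compliance that motivates Hamer et al. (2024), provided the model has a margin. Suppose that it accepts $B(p,\rho)$ for every $p\in P$, with $\rho>0$, and that all users have $r(x)\le r_0$. Suppose also that each executed move differs from the recommended one by at most $\beta<1$ times its length. Direct the user toward each $G_t(x)$ for $J$ consecutive rounds, where $\beta^J(4r_0+\rho)\le\rho$. Consecutive recommendations are at most $4r_0$ apart, so the user comes within $\rho$ of each in turn. Every user is therefore accepted, even under adversarial deviations.

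Our results have limits. They do not cover categorical features, irreversible actions, or paths that must stay on the data manifold. Robustness is with respect to the user, and we do not claim continuity in the dataset. Our plans also give up StEP's symmetry axioms. Some such loss is unavoidable, since a deterministic reflection-equivariant plan never moves the user at 0 in Example 2.1. Only Theorem 3.1(a) comes with a bound on the work per step.

Two questions remain open. Is the Lipschitz constant $m^{3/2}$ optimal for plans with exactly $m+1$ steps? Can the stretch in Theorem 5.2 be reduced to $1+\varepsilon$?
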